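\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{illustration}[theorem]{Illustration}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\one_{[-#1,#1]}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\MX}{\mathcal{M}_X}
\newcommand{\MY}{\mathcal{M}_Y}
\newcommand{\Me}{\mathcal{M}_\varepsilon}
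\newcommand{\MYhat}{\widehat{\mathcal{M}}_Y}
\newcommand{\Mehat}{\widehat{\mathcal{M}}_\varepsilon}
\newcommand{\wh}{\widehat{w}}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\kh}{\hat{k}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\Aa}{\mathfrak{A}}
\newcommand{\sY}{\sigma_{Y,2q}^2}
\newcommand{\se}{\sigma_{\varepsilon,4}^2}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\contr}{contr}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{center}
{\LARGE\textsc{An Elementary Proof of the Data-Driven Risk Bound\\
for Linear Functionals\\ under Unknown Multiplicative Error}\par}
\vspace{0.6cm}
{\small\textsc{Claude. Autonomous unpublished manuscript}}
\end{center}

\begin{abstract}
\noindent
A positive signal $X$ is observed through $Y=X\varepsilon$, and the law of the error $\varepsilon$ is accessible only through a second sample. In this model \citet{JS} bound the risk of a fully data-driven estimator of a linear functional of the density of $X$. We give a short, self-contained proof of their bound, for the same estimator and the same penalty. It uses no empirical process theory: the second sample enters only through a fourth moment at a fixed frequency. The proof needs fewer assumptions and removes one of the four terms of the bound, together with the logarithmic loss caused by that term. The original statement follows verbatim for every mesh $\kappa\le\e$ of the grid of cut-offs. For larger meshes it follows after two changes in the dependence on $\kappa$, and examples show that both are necessary when $\kappa$ is large.
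\end{abstract}

\tableofcontents

\section{Introduction}

Let $X$ and $\varepsilon$ be independent random variables with values in $(0,\infty)$ and with Lebesgue densities $f$ and $f_\varepsilon$, neither of which is known. The data are $N$ independent copies of
\[
Y=X\varepsilon
\]
and a separate sample of size $M$ from the law of $\varepsilon$. The target is a linear functional $\lambda(f)$, such as the density or the survival function of $X$ at a given point. The model goes back to \citet{Vardi}, where $\varepsilon$ is uniform. Since the Mellin transform of $Y$ factorises, a natural estimator divides one empirical Mellin transform by another and integrates up to a cut-off $k$. \citet{JS} let the data choose $k$ from a grid $\kappa\N$, and their main result, Theorem~4.14, bounds the resulting mean squared error. The purpose of this note is a simpler proof of that theorem.

\medskip
\noindent\textbf{Related Work and Contribution.}
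For a known error density, \citet{BCJ} estimate $\lambda(f)$ with a cut-off chosen by the method of \citet{GL}. For an unknown one, the thresholded reciprocal of the empirical transform and its pointwise moment bounds are due to \citet{Neumann}. Adaptive procedures then have a random penalty; see \citet{CL} and \citet{JSchwarz} for additive errors and \citet{BJS} for multiplicative ones. \citet{Kappus}, who treats linear functionals of a L\'evy measure, and \citet{KM} handle such penalties with a version of Neumann's lemma that is uniform in the frequency.

The proof in \citet{JS}, which is the only proof of their theorem that we know, also relies on uniform control. It introduces the event that the empirical Mellin transform of $\varepsilon$ has relative error at most $1/3$ on a whole interval $[-K_M,K_M]$. The probability of the complement is bounded by results of \citet{BJS}, which rest on Talagrand's inequality and on a maximal inequality for the empirical Mellin process. This step requires additional assumptions and leaves the bias at $K_M$ in the risk bound.

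We keep the first move of \citet{JS}, which is to condition on the error sample, and we keep their truncation of the observations. The rest is simplified in two ways.
\begin{itemize}
\item \emph{No uniform control is needed.} After conditioning, the estimated error transform appears in the risk bound only inside two integrals. Each integrand is at most a deterministic function times $U(t)^2$, where $U(t)-1$ is the normalised estimation error at frequency $t$. The risk bound grows at most quadratically in these integrals. Hence a bound on $\E[U(t)^4]$ for each fixed $t$ suffices. The exceptional event, $K_M$, Talagrand's inequality and the maximal inequality all disappear.
\item \emph{No intermediate penalty is needed.} The original proof passes through a theoretical penalty and integrates two Bernstein tail bounds. We observe that the empirical penalty already dominates a squared empirical Bernstein radius in the sense of \citet{AMS} and \citet{MP}. One probability bound and the Cauchy--Schwarz inequality then control the remainder.
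\end{itemize}
The individual tools are classical, and comparing a random penalty with its deterministic version in the mean is familiar from the deconvolution papers above. Our contribution is to show that these tools suffice here and give a stronger bound. Apart from Plancherel's theorem and textbook inequalities, everything we use is proved below.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:model} fixes the model and the procedure. Section~\ref{sec:known} bounds the risk when the reciprocal of the error transform is replaced by an arbitrary deterministic weight. Section~\ref{sec:unknown} inserts the estimated weight, which gives Theorem~\ref{thm:main}, and deduces the theorem of Johannes and Siebel as Corollary~\ref{cor:JS}. Appendix~\ref{app:examples} contains the examples for large $\kappa$, on which no other proof depends. Two probabilistic inequalities are proved in Appendix~\ref{app:prob}.

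\section{Model Assumptions and Theoretical Background}\label{sec:model}

\subsection{The Model and the (empirical) Mellin Transform}

Let $Y_1,\dots,Y_N$ and $\varepsilon_1,\dots,\varepsilon_M$ be two independent i.i.d.\ samples from the laws of $Y$ and $\varepsilon$. Fix $c\in\R$. We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, $\iota$ for the imaginary unit, and $\cc,\cc_1,\cc_2,\dots$ for numerical constants. The value of $\cc$ may differ between occurrences.

\begin{assumption}[Moments]\label{ass:moments}
The quantity $F_\varepsilon\coloneqq\esssup_{x>0}x^{2c-1}f_\varepsilon(x)$ is finite, and $\E[Y^{2q(c-1)}]<\infty$ for some real $q\ge2$.
\end{assumption}

Since $\E[Y^a]=\E[X^a]\E[\varepsilon^a]$, the variables $X^{c-1}$ and $\varepsilon^{c-1}$ also have finite moments up to order $2q\ge4$.

\begin{notation}[Transforms and Constants]
For $t\in\R$ and $W\in\{X,\varepsilon,Y\}$ let $\mathcal{M}_W(t)\coloneqq\E[W^{c-1+2\pi\iota t}]$, so that $\MY=\MX\Me$. Let $\MYhat(t)$ and $\Mehat(t)$ be the corresponding sample means. The reciprocal of $\Me$ and its estimator are
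\[
w\coloneqq\frac{\one\{\Me\neq0\}}{\Me}
\qquad\text{and}\qquad
\wh\coloneqq\frac{\one\{|\Mehat|^2\ge M^{-1}\}}{\Mehat},
\]
with $0/0=0$. Finally, put
\[
\sigma_{W,a}^2\coloneqq1+\E[W^{a(c-1)}],
\qquad
\CC\coloneqq\Big(1\vee\frac{F_\varepsilon}{\E[\varepsilon^{2(c-1)}]}\Big)\big(1\vee\E[Y^{2(c-1)}]\big).
\]
The constant $\CC$ is the product $\CC_{f^\varepsilon}\CC_{f^Y}$ of \citet{JS}.
\end{notation}

The following variance bound is from \citet{BCJ}.

\begin{lemma}[Preliminary Inequality]\label{lem:plancherel}
Under Assumption~\ref{ass:moments}, every $h\in L^1\cap L^2$ satisfies
\[
\E\Big|\int h(t)Y^{c-1+2\pi\iota t}\dd t\Big|^2\le\CC\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
The density $f_Y$ of $Y$ obeys
\[
y^{2c-1}f_Y(y)=\int_0^\infty x^{2(c-1)}f(x)\,(y/x)^{2c-1}f_\varepsilon(y/x)\dd x\le F_\varepsilon\E[X^{2(c-1)}]\le\CC .
\]
After the substitution $y=\e^u$, the expectation is therefore at most $\CC\int|\int h(t)\e^{2\pi\iota tu}\dd t|^2\dd u$. By Plancherel's theorem this equals $\CC\|h\|_2^2$.
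\end{proof}

\subsection{Linear Functionals and Model Selection}

Call a measurable function $h\colon\R\to\mathbb{C}$ \emph{Hermitian} if $h(-t)=\overline{h(t)}$ for all $t$. The functional to be estimated is
\[
\lambda(f)\coloneqq\int\Lambda(-t)\MX(t)\dd t .
\]

\begin{assumption}[Linear Functional]\label{ass:functional}
The function $\Lambda$ is Hermitian, $\Me\ne0$ almost everywhere, $\Lambda\MX\in L^1$, and $\Lambda w\ind{k}\in L^2$ for all $k>0$.
\end{assumption}

Assumptions~\ref{ass:moments} and~\ref{ass:functional} follow from Assumptions~3.1 and~3.13 of \citet{JS}. They are in force from now on.

A \emph{weight} is a Hermitian function $v$ such that $S_k^v\coloneqq\|\Lambda v\ind{k}\|_2^2$ is finite for all $k>0$. The function $w$ is a weight. So is every realisation of $\wh$, because $|\wh|\le\sqrt M\le\sqrt M\|\Me\|_\infty|w|$ almost everywhere. A weight defines the spectral cut-off estimators
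\[
\lh_k^v\coloneqq\int_{-k}^k\Lambda(-t)v(t)\MYhat(t)\dd t=\frac1N\sum_{i=1}^Ng_k^v(Y_i),
\qquad
g_k^v(y)\coloneqq\int_{-k}^k\Lambda(-t)v(t)y^{c-1+2\pi\iota t}\dd t .
\]
The function $g_k^v$ is real, since its integrand is Hermitian.

\begin{notation}[Model Selection]\label{not:selection}
Fix $\kappa>0$ and a finite non-empty set $\K\subseteq\kappa\N=\{\kappa,2\kappa,\dots\}$. For a weight $v$ and $k\in\kappa\N$ let
\begin{gather*}
\Delta_k^v\coloneqq2(k/\kappa)^2(1\vee kS_k^v),
\qquad
\nu_k^v\coloneqq\Big(\tfrac1{128}(\Delta_k^v)^{\frac1{q-1}}\Big)^{1/2},
\qquad
\Vh_k^v\coloneqq\frac1N\sum_{i=1}^Ng_k^v(Y_i)^2\,\one\{Y_i^{c-1}\le\nu_k^v\},\\
\pen_k^v\coloneqq8\Big(2\Vh_k^v+6kS_k^v\,(\Delta_k^v)^{\frac1{q-1}}\frac{\ln\Delta_k^v}{N}\Big)\frac{\ln\Delta_k^v}{N},\\
\rho_N(k|v)\coloneqq\Big(1\vee\frac{2k}{N}(\Delta_k^v)^{\frac1{q-1}}(1\vee\ln\Delta_k^v)\Big)(1\vee\ln\Delta_k^v).
\end{gather*}
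With $\max\emptyset=0$, put
\[
\contr_k^v\coloneqq\max_{j\in\K,\,j>k}\big(|\lh_j^v-\lh_k^v|^2-6\pen_j^v-6\pen_k^v\big)_+,
\qquad
\crit_k^v\coloneqq\contr_k^v+6\pen_k^v .
\]
The data-driven estimator is $\lh_{\kh}^v$, where $\kh\in\argmin_{k\in\K}\crit_k^v$ is any measurable choice.
\end{notation}

For $v=\wh$ this is the procedure of \citet[Section~4.2]{JS}, with their numerical constants. Its risk will be bounded in terms of
\begin{gather*}
B_k\coloneqq\|\Lambda\MX\one_{[-k,k]^C}\|_1,
\qquad
R_N(k)\coloneqq B_k^2+\frac{S_k^w\rho_N(k|w)}{N},\\
D_M\coloneqq\big\|\Lambda\MX(1\vee M|\Me|^2)^{-1/2}\big\|_1^2 .
\end{gather*}

\section{Linear Functional Estimation - Deterministic Weight}\label{sec:known}

In this section $v$ is a fixed weight, and we omit it from superscripts. The choice $v=w$ corresponds to a known error distribution. We begin with the comparison argument of \citet{GL}, which holds for each realisation of the data.

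\begin{lemma}[Key Argument]\label{lem:key}
Let $k\in\K$ and $r\ge0$ be such that $|\lh_j-\lambda(f)|\le\sqrt{2\pen_j}+r$ for all $j\in\K$ with $j\ge k$. Then
\[
|\lh_{\kh}-\lambda(f)|^2\le32\pen_k+52r^2 .
\]
\end{lemma}

\begin{proof}
The definition of the contrast, used at the smaller of the indices $\kh$ and $k$, gives
\begin{equation}\label{eq:GL}
|\lh_{\kh}-\lh_k|^2\le\crit_{\kh}+\crit_k\le2\crit_k .
\end{equation}
For $j>k$ the hypothesis yields
\[
|\lh_j-\lh_k|^2\le\big(\sqrt{2\pen_j}+\sqrt{2\pen_k}+2r\big)^2\le6\pen_j+6\pen_k+12r^2 ,
\]
so $\crit_k\le6\pen_k+12r^2$. It remains to use $|\lh_{\kh}-\lambda(f)|^2\le4\crit_k+2(\sqrt{2\pen_k}+r)^2$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
The variable $T\coloneqq\max_{k\in\K}\big(|\lh_k-\E\lh_k|-\sqrt{2\pen_k}\big)_+$ satisfies
\[
\E[T^2]\le4\cdot128^{q-1}\sY/N .
\]
\end{lemma}

\begin{proof}
Fix $k=\kappa l\in\K$ and drop the index $k$. The Cauchy--Schwarz inequality and the definition of $\Delta$ give
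\begin{equation}\label{eq:envelope}
g(y)^2\le2kS\,y^{2(c-1)}\qquad\text{and}\qquad2kS\le\Delta/l^2 .
\end{equation}
Write $\lh-\E\lh=Z'+Z''$, where $Z'$ and $Z''$ are the centred sample means of $g(Y_i)\one\{Y_i^{c-1}\le\nu\}$ and of $g(Y_i)\one\{Y_i^{c-1}>\nu\}$. Since $\nu^{2(q-1)}=128^{1-q}\Delta$, we get from \eqref{eq:envelope}
\[
\E|Z''|^2\le\frac{2kS}{N}\,\frac{\E[Y^{2q(c-1)}]}{\nu^{2(q-1)}}\le\frac{128^{q-1}\E[Y^{2q(c-1)}]}{Nl^2}.
\]
The variables $g(Y_i)\one\{Y_i^{c-1}\le\nu\}$ have empirical second moment $\Vh$ and are bounded in modulus by $b$, where $b^2\coloneqq2kS\nu^2\le\Delta^2/(128l^2)$. With $u\coloneqq4\ln(\Delta)/N$, the definition of the penalty reads
\[
2\pen=8u\Vh+384u^2b^2 .
\]
By Lemma~\ref{lem:bernstein}, the event $A\coloneqq\{|Z'|^2>2\pen\}$ has probability at most $3\Delta^{-4}$. By Lemma~\ref{lem:fourth}, $\E|Z'|^4\le48b^4/N^2$. Hence the Cauchy--Schwarz inequality gives
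\[
\E\big[|Z'|^2\one_A\big]\le\frac{12b^2}{N\Delta^2}\le\frac1{Nl^2}.
\]
Now $(|\lh-\E\lh|-\sqrt{2\pen})_+\le|Z'|\one_A+|Z''|$, so the left-hand side has second moment at most $2\cdot128^{q-1}\sY/(Nl^2)$. Summing over $l$ and using $\sum_{l\ge1}l^{-2}\le2$ completes the proof.
\end{proof}

\begin{proposition}[Data-Driven Risk - Deterministic Weight]\label{prop:fixed}
For every weight $v$, every $N\in\N$ and every $k\in\K$,
\[
\E|\lh_{\kh}^v-\lambda(f)|^2\le156B_k^2+1280\,\CC\,\frac{S_k^v\rho_N(k|v)}{N}
+156\|\Lambda\MX(\Me v-1)\|_1^2+\frac{5\cdot128^q\sY}{N}.
\]
\end{proposition}

\begin{proof}
By Fubini's theorem, $\E\lh_j=\int_{-j}^j\Lambda(-t)\MX(t)\Me(t)v(t)\dd t$. For $j\ge k$ this differs from $\lambda(f)$ by at most $B_k+\|\Lambda\MX(\Me v-1)\|_1$, which we may assume to be finite. Thus Lemma~\ref{lem:key} applies with
\[
r=B_k+\|\Lambda\MX(\Me v-1)\|_1+T .
\]
Lemma~\ref{lem:plancherel} gives $\E\Vh_k\le\CC S_k$, and therefore $\E\pen_k\le(16\CC+24)S_k\rho_N(k|v)/N\le40\,\CC S_k\rho_N(k|v)/N$. The claim follows on bounding $r^2$ by three times the sum of the three squares and applying Lemma~\ref{lem:conc}.
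\end{proof}

\section{Linear Functional Estimation - Unknown Error Distribution}\label{sec:unknown}

\subsection{Data-Driven Model Selection}

All that we need to know about the error sample is expressed through
\[
U(t)\coloneqq1+\sqrt M\,|\Mehat(t)-\Me(t)| .
\]
The first part of the next lemma is a pathwise form of Lemma~2.1 of \citet{Neumann}.

\begin{lemma}[Estimated Weight]\label{lem:U}
At every $t\in\R$,
\begin{equation}\label{eq:pathwise}
|\Me\wh|\le U
\qquad\text{and}\qquad
|\Me\wh-1|\le U^2\,(1\vee M|\Me|^2)^{-1/2}.
\end{equation}
Moreover, every deterministic integrable function $h\ge0$ satisfies
\begin{equation}\label{eq:average}
\E\Big(\int U^2h\Big)^2\le384\,\se\Big(\int h\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\sqrt M\Me(t)$ and $\hat a=\sqrt M\Mehat(t)$. Then $U=1+|\hat a-a|$, and $\Me\wh$ equals $a/\hat a$ if $|\hat a|\ge1$ and $0$ otherwise. In both cases
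\[
|\Me\wh|\le\frac{|a|}{1\vee|\hat a|}
\qquad\text{and}\qquad
|\Me\wh-1|\le\frac{U}{1\vee|\hat a|}.
\]
The triangle inequality gives $1\vee|a|\le U\,(1\vee|\hat a|)$, and \eqref{eq:pathwise} follows. By Lemma~\ref{lem:fourth}, $\E[U(t)^4]\le8(1+48\E[\varepsilon^{4(c-1)}])\le384\,\se$ for each $t$. Together with $(\int U^2h)^2\le\int h\int U^4h$, this proves \eqref{eq:average}.
\end{proof}

\begin{theorem}[Data-Driven Risk - Unknown Error Distribution]\label{thm:main}
Let Assumptions~\ref{ass:moments} and~\ref{ass:functional} hold with $q\ge3$. For all $N,M\in\N$, all $\kappa>0$ and every finite non-empty $\K\subseteq\kappa\N$,
\[
\E|\lh_{\kh}^{\wh}-\lambda(f)|^2\le\cc\,\se\Big(\CC\min_{k\in\K}R_N(k)+D_M\Big)+\frac{5\cdot128^q\sY}{N}.
\]
\end{theorem}

\begin{proof}
Fix $k\in\K$. The two samples are independent, so Proposition~\ref{prop:fixed} holds with $v=\wh$ conditionally on $\varepsilon_1,\dots,\varepsilon_M$. Two of its four terms are random, and we bound their expectations.

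\smallskip
\noindent\textbf{Step I: the variance term.}
Let $h=|\Lambda w|^2\ind{k}$, so that $\int h=S_k^w$. By \eqref{eq:pathwise} we have $S_k^{\wh}\le\int U^2h$. If $S_k^w=0$, the variance term therefore vanishes. Otherwise put $Q\coloneqq\int U^2h/\int h\ge1$. Then
\[
S_k^{\wh}\le QS_k^w,\qquad
\Delta_k^{\wh}\le Q\Delta_k^w,\qquad
1\vee\ln\Delta_k^{\wh}\le(1+\ln Q)(1\vee\ln\Delta_k^w).
\]
Since $q\ge3$ and $1+\ln Q\le4Q^{1/4}$, it follows that
\[
\rho_N(k|\wh)\le Q^{1/2}(1+\ln Q)^2\rho_N(k|w)\le16\,Q\,\rho_N(k|w).
\]
By \eqref{eq:average}, $\E[Q^2]\le384\,\se$. Hence
\[
\E\big[S_k^{\wh}\rho_N(k|\wh)\big]\le16\cdot384\,\se\,S_k^w\rho_N(k|w).
\]

\noindent\textbf{Step II: the plug-in bias.}
Apply \eqref{eq:pathwise} and \eqref{eq:average} with $h=|\Lambda\MX|(1\vee M|\Me|^2)^{-1/2}$. This gives
\[
\E\|\Lambda\MX(\Me\wh-1)\|_1^2\le384\,\se\,D_M .
\]
Inserting both bounds and minimising over $k$ proves the theorem, with $\cc=10^7$.
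\end{proof}

\begin{remark}[Scaling of the Penalty]
The behaviour of $\rho_N$ under scaling is recorded in \citet[Notation~3.14]{JS}, under the hypothesis that one weight is at most a constant multiple of the other throughout $[-k,k]$. Verifying that hypothesis for $\wh$ and $w$ is what calls for a supremum over frequencies. But $\rho_N(k|v)$ depends on $v$ only through the number $S_k^v$, so the average $Q$ can take the place of the supremum.
\end{remark}

\subsection{The Theorem of Johannes and Siebel}

We first recall the original statement. It concerns $q\ge3$ and the collection
\[
\K^N\coloneqq\big\{k\in\kappa\N:\ (1\vee\ln k)\|\Lambda\ind{k}\|_2^2\le N\|\Lambda\ind{1}\|_2^2\big\}.
\]
Besides conditions that imply ours, it assumes that $\Me$ has no zero in $[-\kappa,\kappa]$ and that, for some $\gamma>0$, there is a finite
\[
\eta\ge\E[\varepsilon^{7(c-1)}]^{1/7}\vee\E[\varepsilon^{2(c-1)}|\ln\varepsilon|^\gamma].
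\]
For a fixed $\varrho>0$ let $\omega(t)=\ln(\e+|t|)^{-1/2-\varrho}$ and $\tau_m=2\eta\,C_{\mathrm{tal}}^{-1/2}(\ln m)^{1/2}+2C(\eta,\varrho)$. Here $C_{\mathrm{tal}}>0$ is a numerical constant and $C(\eta,\varrho)\ge1$ does not depend on $m$. Let $M_\circ$ be the least integer $m\ge3$ such that\footnote{In \citet[Proposition~4.13]{JS} these two conditions are typeset as one chain of inequalities around a minimum. The literal reading only adds the alternative $\|\Me\|_\infty\ge C_{\mathrm{tal}}\eta^2M_\circ$ to Step~II of the proof of Corollary~\ref{cor:JS}, and this implies $\se\le\cc(1\vee\|\Me\|_\infty^2)$. The corollary thus holds under either reading.}
\begin{equation}\label{eq:M0}
\inf_{|t|\le\kappa}\omega(t)|\Me(t)|\ge6\tau_mm^{-1/2}
\qquad\text{and}\qquad
C_{\mathrm{tal}}\eta^2m\ge\ln m .
\end{equation}
For $M\ge M_\circ$ let $K_M$ be the largest $k\in\kappa\N$ with $\inf_{|t|\le k}\omega(t)|\Me(t)|\ge6\tau_MM^{-1/2}$. For smaller $M$ it is arbitrary. With a further numerical constant $C_{\mathrm{event}}$, put
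\[
\Aa\coloneqq\CC\,(M_\circ^2\vee C_{\mathrm{event}}\eta)\,(1\vee\|\Me\|_\infty^6).
\]
Theorem~4.14 of \citet{JS} asserts that, for $\K=\K^N$, the condition
\begin{equation}\label{eq:largeN}
\|\Me\|_\infty^2\min_{k\in\kappa\N}R_N(k)\le\|\Lambda\ind{1}\|_2^2
\end{equation}
implies
\begin{equation}\label{eq:JS}
\begin{split}
\E|\lh_{\kh}^{\wh}-\lambda(f)|^2\le{}&\cc_1\Aa\min_{k\in\kappa\N}R_N(k)+\frac{\cc_2}{\kappa^2N}\big(\CC+128^q\sY\big)\\
&+\cc_3(\sigma_{\varepsilon,2}^2+\se)D_M+\cc_4\Aa B_{K_M}^2 .
\end{split}
\end{equation}

\begin{corollary}[The Original Bound]\label{cor:JS}
Let Assumptions~\ref{ass:moments} and~\ref{ass:functional} hold with $q\ge3$, let $\kappa>0$ and $\K=\K^N$, and suppose that
\begin{equation}\label{eq:largeN2}
(1\vee\ln\kappa)\,\|\Me\|_\infty^2\min_{k\in\kappa\N}R_N(k)\le\|\Lambda\ind{1}\|_2^2 .
\end{equation}
Then Theorem~\ref{thm:main} holds with the minimum taken over all of $\kappa\N$. Under the additional assumptions above, \eqref{eq:JS} holds with $\cc_4=0$ and with $1$ in place of $\kappa^2$. In particular, for $\kappa\le\e$, condition \eqref{eq:largeN} implies \eqref{eq:JS} as stated, even without its last term.
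\end{corollary}

\begin{proof}
\textbf{Step I: the collection contains the oracle.}
Let $k=\kappa l$ with $l\in\N$. We have $1\vee\ln k\le(1\vee\ln\kappa)(1+\ln l)$ and $1+\ln l\le1\vee\ln(2l^2)\le\rho_N(k|w)$. Since also $\|\Lambda\ind{k}\|_2^2\le\|\Me\|_\infty^2S_k^w$,
\[
(1\vee\ln k)\|\Lambda\ind{k}\|_2^2\le N(1\vee\ln\kappa)\|\Me\|_\infty^2R_N(k).
\]
By \eqref{eq:largeN2}, every minimiser of $R_N$ over $\kappa\N$ therefore lies in $\K^N$. If $\|\Lambda\ind{1}\|_2>0$, then $\K^N$ is finite and Theorem~\ref{thm:main} applies. If $\|\Lambda\ind{1}\|_2=0$, then $\lh_k^{\wh}=0$ for all $k\in\K^N$, and $\min R_N=0$ forces $\lambda(f)=0$, so the risk is zero.

\smallskip
\noindent\textbf{Step II: the constants.}
As $\omega\le1$ and $\ln M_\circ\ge1$, \eqref{eq:M0} gives $\|\Me\|_\infty\ge12\eta(C_{\mathrm{tal}}M_\circ)^{-1/2}$. By Jensen's inequality,
\[
\se\le1+\eta^4\le\cc\,M_\circ^2(1\vee\|\Me\|_\infty^4),
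\]
whence $\CC\se\le\cc\,\Aa$. Finally, if $\kappa\le\e$, then \eqref{eq:largeN2} is the same as \eqref{eq:largeN}, and $1\le\e^2/\kappa^2$.
\end{proof}

For each fixed $\kappa$ we have $\min_kR_N(k)\to0$ as $N\to\infty$. So \eqref{eq:largeN2}, like \eqref{eq:largeN}, holds for all large $N$ provided $\|\Lambda\ind{1}\|_2>0$. The next result, proved in Appendix~\ref{app:examples}, shows that neither of our two changes can be avoided in a statement that covers all $\kappa$.

\begin{proposition}[Coarse Grids]\label{prop:coarse}
Consider models that satisfy all assumptions of \citet[Theorem~4.14]{JS}.
\begin{enumerate}
\item[(i)] If $\kappa$ is large enough, then \eqref{eq:largeN} does not imply \eqref{eq:JS}, even when $\cc_1,\dots,\cc_4$ may depend on $\kappa$. More precisely, the factor $1\vee\ln\kappa$ in \eqref{eq:largeN2} cannot be lowered to $\ln(\kappa)/120$.
\item[(ii)] There are no numerical constants $\cc_1,\dots,\cc_4$ for which \eqref{eq:largeN2} implies \eqref{eq:JS}, with its factor $\kappa^{-2}$, for all $\kappa$.
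\end{enumerate}
\end{proposition}

\begin{illustration}[Rates of Convergence]
Suppose that $|\Lambda(t)|\lesssim(1+|t|)^p$, $|\Me(t)|\gtrsim(1+|t|)^{-\beta}$ with $\beta>0$, and $\int(1+|t|)^{2s}|\MX(t)|^2\dd t<\infty$. Assume that $\alpha\coloneqq\frac{2(s-p)-1}{2\beta}$ lies in $(0,1)$. The Cauchy--Schwarz inequality and a split of the integral at $|t|=M^{1/(2\beta)}$ give
\[
D_M\lesssim\int(1+|t|)^{-2(s-p)}\Big(1\wedge\frac{(1+|t|)^{2\beta}}{M}\Big)\dd t\lesssim M^{-\alpha}.
\]
This is the only term of Theorem~\ref{thm:main} that depends on $M$. For the last term of \eqref{eq:JS}, \citet[Illustration~4.16]{JS} obtain the larger order $(\ln M)^{2(1+\varrho)\alpha}M^{-\alpha}$. Without that term, the data-driven estimator attains the same rate in $M$ as they obtain for the oracle cut-off.
\end{illustration}

\phantomsection
\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

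\bibitem[Audibert et~al.(2009)]{AMS}
Audibert, J.-Y., Munos, R. and Szepesv\'ari, C. (2009).
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science} 410, 1876--1902.

\bibitem[Brenner Miguel et~al.(2023)]{BCJ}
Brenner Miguel, S., Comte, F. and Johannes, J. (2023).
Linear functional estimation under multiplicative measurement error.
\emph{Bernoulli} 29, 2247--2271.

\bibitem[Brenner Miguel et~al.(2024)]{BJS}
Brenner Miguel, S., Johannes, J. and Siebel, M. (2024).
Multiplicative deconvolution under unknown error distribution.
\emph{Electronic Journal of Statistics} 18, 4795--4850.

\bibitem[Comte and Lacour(2011)]{CL}
Comte, F. and Lacour, C. (2011).
Data-driven density estimation in the presence of additive noise with unknown distribution.
\emph{Journal of the Royal Statistical Society, Series B} 73, 601--627.

\bibitem[Goldenshluger and Lepski(2011)]{GL}
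Goldenshluger, A. and Lepski, O. (2011).
Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality.
\emph{The Annals of Statistics} 39, 1608--1632.

\bibitem[Johannes and Schwarz(2013)]{JSchwarz}
Johannes, J. and Schwarz, M. (2013).
Adaptive circular deconvolution by model selection under unknown error distribution.
\emph{Bernoulli} 19, 1576--1611.

\bibitem[Johannes and Siebel(2026)]{JS}
Johannes, J. and Siebel, M. (2026).
Linear functional estimation under multiplicative measurement error with unknown error distribution.
arXiv:2611.12516.

\bibitem[Kappus(2014)]{Kappus}
Kappus, J. (2014).
Adaptive nonparametric estimation for L\'evy processes observed at low frequency.
\emph{Stochastic Processes and their Applications} 124, 730--758. arXiv:1308.6394.

\bibitem[Kappus and Mabon(2014)]{KM}
Kappus, J. and Mabon, G. (2014).
Adaptive density estimation in deconvolution problems with unknown error distribution.
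\emph{Electronic Journal of Statistics} 8, 2879--2904.

\bibitem[Maurer and Pontil(2009)]{MP}
Maurer, A. and Pontil, M. (2009).
Empirical Bernstein bounds and sample variance penalization.
\emph{Proceedings of COLT 2009}. arXiv:0907.3740.

\bibitem[Neumann(1997)]{Neumann}
Neumann, M.~H. (1997).
On the effect of estimating the error density in nonparametric deconvolution.
\emph{Journal of Nonparametric Statistics} 7, 307--330.

\bibitem[Vardi(1989)]{Vardi}
Vardi, Y. (1989).
Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation.
\emph{Biometrika} 76, 751--761.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:examples}

Let $c=1$, $q=3$ and $\kappa\ge3$. Give $\ln X$ the Fej\'er distribution and $\ln\varepsilon$ the centred normal distribution for which
\[
\MX(t)=\Big(1-\frac{|t|}{2\kappa}\Big)_+,
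\qquad
\Me(t)=\exp\Big(-\frac{t^2}{9\kappa^2}\Big).
\]
For $j\in\{2,3\}$ and $0<\delta\le\kappa^{-1/2}$ let
\[
\Lambda(t)=\delta\,\one\{|t|\le1\}+\kappa^{-1}\one\{(j-1)\kappa<|t|\le j\kappa\}.
\]
The model assumptions of \citet{JS} hold, with $\|\Me\|_\infty=1$, $\sY=2$ and $\CC=\int\Me=3\sqrt\pi\,\kappa$. The constant $\Aa$ is finite and does not depend on $\Lambda$, $N$ or $M$. As $M\to\infty$ with everything else fixed, $D_M\to0$ and $K_M\to\infty$, so the last two terms of \eqref{eq:JS} tend to zero.

On $[-3\kappa,3\kappa]$ we have $1\le w\le\e$. Hence, for $k\in\{\kappa,2\kappa,3\kappa\}$ and $N\ge2000\kappa$,
\begin{equation}\label{eq:example}
S_k^w\le4\e^2/\kappa<30/\kappa,\qquad\Delta_k^w<1620,\qquad\rho_N(k|w)\le8 .
\end{equation}
We consider only such $N$.

\begin{proof}[Proof of (i)]
Take $j=2$ and $\delta^2=\ln(\kappa)/(\kappa N)$. Then $N\|\Lambda\ind{1}\|_2^2=2\ln(\kappa)/\kappa$, while $\|\Lambda\ind{k}\|_2^2\ge2/\kappa$ for $k\ge2\kappa$. Thus $\K^N=\{\kappa\}$ and $\kh=\kappa$. Since $B_{2\kappa}=0$, \eqref{eq:example} gives
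\[
R_N(2\kappa)\le\frac{240}{\kappa N}=\frac{120}{\ln\kappa}\|\Lambda\ind{1}\|_2^2 .
\]
So \eqref{eq:largeN2} holds with the factor $\ln(\kappa)/120$, and \eqref{eq:largeN} holds if $\ln\kappa\ge120$. The right-hand side of \eqref{eq:JS} tends to zero when first $M\to\infty$ and then $N\to\infty$. The risk does not. Indeed,
\[
\lambda(f)\ge\frac2\kappa\int_\kappa^{2\kappa}\MX(t)\dd t=\frac12 ,
\]
whereas $|\MYhat|\le1$ and Lemma~\ref{lem:U} give $\E|\lh_\kappa^{\wh}|\le\e\delta\int_{-1}^1\E[U(t)]\dd t\le\cc\,\delta$, which tends to zero uniformly in $M$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $j=3$ and fix $\delta$. Again $B_{2\kappa}=0$, and now $R_N(2\kappa)\le120\delta^2/N$. For large $N$, condition \eqref{eq:largeN2} holds and $3\kappa\in\K^N$. The estimators do not change beyond $k=3\kappa$, so $\contr_{3\kappa}^{\wh}=0$. Inequality \eqref{eq:GL}, which needs no hypothesis, yields
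\[
|\lh_{\kh}^{\wh}-\lh_{3\kappa}^{\wh}|^2\le12\pen_{3\kappa}^{\wh}.
\]
Let $M\to\infty$. By \eqref{eq:pathwise} and the bound on $\E[U(t)^4]$, we have $\E\|\Lambda(\wh-w)\|_2^2\to0$. Hence $\lh_{3\kappa}^{\wh}\to\lh_{3\kappa}^w$ in probability, and $\Delta_{3\kappa}^{\wh}\le1620$ with probability tending to one. On that event $\nu_{3\kappa}^{\wh}<1=Y_i^{c-1}$, so $\Vh_{3\kappa}^{\wh}=0$ and $\pen_{3\kappa}^{\wh}\le\cc/N^2$.

The estimator $\lh_{3\kappa}^w$ is unbiased with variance $s_\delta^2/N$, where $s_\delta^2\coloneqq\Var g_{3\kappa}^w(Y)$. By Fatou's lemma and the triangle inequality in $L^2(\Prob)$,
\[
\liminf_{M\to\infty}\big(\E|\lh_{\kh}^{\wh}-\lambda(f)|^2\big)^{1/2}\ge\frac{s_\delta}{\sqrt N}-\frac{\cc}{N}.
\]
Suppose that \eqref{eq:JS} holds. Multiply it by $N$ and let $M\to\infty$, then $N\to\infty$, and then $\delta\to0$. This leaves
\[
\Var\Big(\int_{2<|u|\le3}\e^{u^2/9}(Y^\kappa)^{2\pi\iota u}\dd u\Big)\le\frac{\cc_2}{\kappa^2}\big(3\sqrt\pi\,\kappa+2\cdot128^3\big).
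\]
The law of $Y^\kappa$ does not depend on $\kappa$ and has a positive density on $(0,\infty)$. The integral is a continuous non-constant function of $Y^\kappa$. The left-hand side is therefore a positive numerical constant, while the right-hand side tends to zero as $\kappa\to\infty$. This is a contradiction.
\end{proof}

\section{Probabilistic Inequalities}\label{app:prob}

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ random variables, and let $Z\coloneqq n^{-1}\sum_{i=1}^n(\xi_i-\E\xi)$.

\begin{lemma}[Fourth Moment]\label{lem:fourth}
If $\xi$ is complex-valued with $\E|\xi|^4<\infty$, then $\E|Z|^4\le48\,n^{-2}\,\E|\xi|^4$.
\end{lemma}

\begin{proof}
Expand $n^4\E|Z|^4$ as a sum over four indices. A term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, and by H\"older's inequality each has modulus at most $\E|\xi-\E\xi|^4\le16\E|\xi|^4$.
\end{proof}

The second inequality is a crude form of the empirical Bernstein bounds of \citet{AMS} and \citet{MP}.

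\begin{lemma}[Empirical Bernstein Inequality]\label{lem:bernstein}
Let $\xi$ be real with $|\xi|\le b$, and put $\Vh\coloneqq n^{-1}\sum_{i=1}^n\xi_i^2$. For every $u>0$,
\[
\Prob\big(Z^2>8u\Vh+20u^2b^2\big)\le3\e^{-nu}.
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. If $\zeta,\zeta_1,\dots,\zeta_n$ are i.i.d.\ with $|\zeta|\le1$, then $\E\e^\zeta\le1+\E\zeta+\E\zeta^2\le\exp(\E\zeta+\E\zeta^2)$. By Markov's inequality for $\exp(\sum_i\zeta_i)$,
\[
\frac1n\sum_{i=1}^n(\zeta_i-\E\zeta)\le\E\zeta^2+u
\]
outside an event of probability at most $\e^{-nu}$. Put $V\coloneqq\E\xi^2$ and $s\coloneqq(b^2+V/u)^{1/2}$. The choices $\zeta=\pm\xi/s$ give $|Z|\le V/s+us\le2us$, so that $Z^2\le4uV+4u^2b^2$. The choice $\zeta=-\xi^2/(2b^2)$ has $\E\zeta^2\le V/(4b^2)$ and gives $V\le2\Vh+4ub^2$. Outside the three exceptional events we conclude that $Z^2\le8u\Vh+20u^2b^2$.
\end{proof}

\end{document}
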